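# Concavification and Error Amplification in Least Squares Monte Carlo for Energy Storage on a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Nadarajah and Secomandi (2014) manage a storage asset on a transport network with a least squares Monte Carlo method that makes each fitted continuation function concave in inventory. We study how this step limits the accuracy of the method when regressions are exact and all inventory levels share a basis. Let $N$ be the number of stages and $\varepsilon$ the error with which the basis can represent the true marginal values of inventory. For concavification rules that are continuous, local, and independent of the unit and origin of prices, we prove a dichotomy. Rules that satisfy an explicit inequality lose at most $N^2\varepsilon$. Every other such rule can lose an exponential in $N$ times $\varepsilon$, with a fixed number of inventory lots. The least concave majorant is on the first side, and slope clipping is on the second. For every rule that makes one pass from empty to full storage, we also construct lognormal instances with $n$ lots, $n$ large, and amplification $n^{\Omega(N)}$. Omitting concavification retains the bound $N^2\varepsilon$, so the step itself causes the instability. Our examples use specially designed basis functions.

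## 1 Introduction

Merchants who hold natural gas storage and pipeline capacity must decide how to divide this capacity between trades across dates and trades across locations. Nadarajah and Secomandi (2014), henceforth NS, show that the value of a network with one storage asset is piecewise linear and concave in inventory. They build this structure into a modified least squares Monte Carlo method (MLSM), in which a scanning procedure restores the concavity of each fitted continuation function. This step speeds up optimization and gives the heuristic policy the structure of an optimal one.

We ask what guarantee such a method can have. A natural requirement is that a basis that represents the true solution well should yield a good policy, up to a factor polynomial in the horizon. We call this property stability.

Regression-based value iteration is stable for optimal stopping (Tsitsiklis and Van Roy 2001). In general decision problems it can diverge or amplify errors geometrically (Tsitsiklis and Van Roy 1996, Wang et al. 2021). Those examples exploit a mismatch between the regression distribution and the dynamics, whereas MLSM regresses under the true law of exogenous prices. Belomestny et al. (2010) analyze the convergence of regression methods for control, Liang et al. (2026) study linear approximation with exogenous uncertainty, and Soheili et al. (2026) discuss error accumulation in least squares Monte Carlo as a reason to use other methods.

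Steps that restore concavity have a separate literature. Both leveling of slopes (Topaloglu and Powell 2003) and Euclidean projection (Powell et al. 2004) lead to convergent learning algorithms; see also Nascimento and Powell (2013). Mousavi and Glynn (2013) use projections to impose shape constraints on value functions. We know of no earlier lower bound that attributes instability to a concavification step, nor of a classification of such steps.

Our main result is this classification, for continuous, local rules that are independent of the unit and origin of prices. With exact regressions and a common basis, a rule is stable if and only if it returns a majorant with the original endpoint values and obeys a precise limit on the sum of its squared slopes. All other rules in the class amplify errors exponentially on some instances. Our second result gives an explicit amplification rate for all one-pass rules, with sufficiently many lots, within the price model of NS.

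NS specify their scan only through a figure, which was not available to us. We therefore treat classes of rules and do not assert which one they implemented. Our examples are worst cases. They do not call into question the numerical results of NS, which are certified by a dual bound.

We present the model and method in §2, state our results in §3, and conclude in §4. Proofs are in the Appendix.

## 2 Model and Method

### 2.1 Model

We use the discretized dynamic program (16) of NS. The stages are $0,\dots,N-1$ and the discount factor is $\delta\in(0,1]$. The array of forward curves $F_i$ is an exogenous Markov process with finite second moments, and $F_0$ is known. Storage space is normalized to one and divided into $n$ lots of size $G=1/n$.

Let $r_i(a,F_i)$ be the best cash flow from storage and transport trades that reduce inventory by $a$. The action $a$ ranges over an interval of multiples of $G$ that contains zero and has left endpoint $-IG$. As in Lemma 4.3 of NS, $r_i$ is concave in $a$; we take this property as part of the model. With $V_N=0$,

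$$V_i(y,F_i)=\max_{y'}\{r_i(y-y',F_i)+W_i(y',F_i)\},\qquad W_i(y',F_i)=\delta\,\mathbb E[V_{i+1}(y',F_{i+1})\mid F_i],\tag{1}$$

where $y'$ ranges over the reachable levels in $\{0,G,\dots,1\}$.

The *slope vector* of a function $f$ of inventory has entries $[f(kG)-f((k-1)G)]/G$, $k=1,\dots,n$. A function is concave when its slope vector lies in the cone $\mathcal K$ of nonincreasing vectors. We write $v_i$ and $w_i$ for the slope vectors of $V_i$ and $W_i$. The maximization in (1) induces a map $\mathcal T_i$ on slope vectors, with $v_i=\mathcal T_iw_i$. We use $|\cdot|$ for the Euclidean norm and put $\|x\|^2=G\,\mathbb E|x|^2$.

### 2.2 MLSM and Concavification Rules

A *rule* $R$ is a measurable map $\mathbb R^n\to\mathcal K$, given for each $n$, that fixes every point of $\mathcal K$. Let $S_i$ be the span of the stage $i$ basis functions, which are square integrable functions of $F_i$. As in §6.2 of NS, they do not depend on inventory. Let $\Pi_i$ be the $L^2$ projection onto $S_i$, applied to each entry of a vector.

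In terms of slopes, MLSM with exact regressions starts from $\hat v_N=0$ and computes

$$\hat w_i=\delta\,\mathbb E[\hat v_{i+1}\mid F_i],\qquad c_i=R(\hat w_i),\qquad \tilde v_i=\mathcal T_ic_i,\qquad \hat v_i=\Pi_i\tilde v_i .$$

Its policy solves (1) with $W_i$ replaced by a function with slope vector $c_i$. The *loss* $\mathcal L$ is $V_0(y_0,F_0)$ minus the value of this policy. We compare it with

$$\varepsilon=\max_{1\le i<N}\|v_i-\Pi_iv_i\|.$$

**Definition 2.1.** A rule is *regular* if it has the following three properties.

1. It is continuous.
2. It satisfies $R(\alpha x+\beta\mathbf 1)=\alpha R(x)+\beta\mathbf 1$ for $\alpha>0$ and $\beta\in\mathbb R$.
3. It is local: for every $x$ there is a number $b$ such that $R(y,x,z)=(y,R(x),z)$ whenever $y$ and $z$ are nonincreasing, possibly empty, strings with entries above $b$ and below $-b$, respectively.

**Definition 2.2.** A rule is *one-pass* if $x_1\ge\dots\ge x_k$ implies $R(x)_j=x_j$ for all $j\le k$.

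Definition 2.2 covers every scan from empty storage that neither looks ahead nor revises its output, because a nonincreasing prefix extends to a vector in $\mathcal K$. *Slope clipping*, $R(x)_k=\min_{j\le k}x_j$, is both regular and one-pass.

## 3 Analysis

We give a stability criterion in §3.1, show that it is necessary for regular rules in §3.2, and quantify the instability of one-pass rules in §3.3.

### 3.1 A Stability Criterion

Lemma 3.1 shows that optimization does not amplify errors in slopes, even for a nonconcave input.

**Lemma 3.1.** *(a) For $x\in\mathcal K$, the vector $\mathcal T_ix$ consists of entries $I+1,\dots,I+n$ of the list obtained by sorting the entries of $x$ and the slopes of $r_i$ together in decreasing order.*

*(b) For $x\in\mathbb R^n$ and $u\in\mathcal K$, we have $|\mathcal T_ix-\mathcal T_iu|\le|x-u|$.*

Part (a) is the standard merging of slopes. Part (b) is a discrete counterpart of the relative entropy estimate for conservation laws (Dafermos 1979), and the update in its proof has the form of the Engquist and Osher (1980) scheme.

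Our criterion is

$$|R(x)-u|^2\le|x-u|^2+\operatorname{dist}(x,\mathcal K)^2\qquad\text{for all }n,\ x\in\mathbb R^n,\ u\in\mathcal K.\tag{2}$$

Expanding the squares turns (2) into $|R(x)|^2-|x|^2-\operatorname{dist}(x,\mathcal K)^2\le2\langle R(x)-x,u\rangle$. The cone $\mathcal K$ is generated by $\pm\mathbf 1$ and the vectors $(1,\dots,1,0,\dots,0)$. Hence (2) is equivalent to the following two conditions holding for every $x$:

- **(C1)** Each partial sum of $R(x)$ is at least the corresponding partial sum of $x$, and the totals are equal.
- **(C2)** $|R(x)|^2\le|x|^2+\operatorname{dist}(x,\mathcal K)^2$.

Condition (C1) says that the concavified function, anchored at empty storage, majorizes the fitted function and agrees with it at full storage.

**Proposition 3.2.** *If $R$ satisfies (2), then $\mathcal L\le N^2\varepsilon$ on every instance. The same bound holds if concavification is omitted, that is, if $c_i=\hat w_i$.*

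The last term in (2) allows a stable rule to move an estimate away from the truth. The reason is that the input to each regression is concave. To create a violation of concavity, regression must leave a residual, and this residual is removed from the error.

### 3.2 Necessity of the Criterion

**Theorem 3.3.** *Let $R$ be a regular rule that violates (2). There are $n$ and $\lambda>1$ such that, for every sufficiently large $N$, some instance with $n$ lots, $N$ stages, and finitely many price scenarios has*

$$\mathcal L\ge\lambda^N\varepsilon>0.$$

*The instance has $\delta=1$, has no fees or in-kind losses, and includes the constants in every $S_i$. If the two entries of $R(0,1)$ do not sum to one, then $n=2$ suffices.*

The proof shows that a sequence of regressions can rearrange an error with almost no reduction in its size. Any violation of (2) can then be exploited repeatedly. We borrow two ideas: many nearby projections approximate a rotation (e.g., Aharonov and Vardi 1980), and commutators generate further motions (Jurdjevic and Sussmann 1972).

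Proposition 3.2 and Theorem 3.3 classify all regular rules. Table 1 lists examples, all of which are regular.

**Table 1: Worst-case behavior of $\mathcal L/\varepsilon$.**

| Rule applied to the slopes | Behavior | Reason |
|---|---|---|
| Least concave majorant | At most $N^2$ | It is the Euclidean projection onto $\mathcal K$ (Robertson et al. 1988) |
| Sorting in decreasing order | At most $N^2$ | It satisfies (C1) and preserves the norm |
| Slope clipping from either end | Exponential, with two lots | $(0,1)\mapsto(0,0)$ or $(1,1)$ |
| Average of the two clippings | Exponential | $(0,0,1)\mapsto\frac12\mathbf 1$ violates (C1) |
| $\ell^p$ projection onto $\mathcal K$, $1<p<\infty$, $p\ne2$ | Exponential | $(0,0,1)\mapsto(1+2^{1/(p-1)})^{-1}\mathbf 1$ violates (C1) |

### 3.3 One-Pass Rules

Theorem 3.3 gives no explicit rate and bounds only a ratio. For one-pass rules we obtain a rate that grows as the lot size shrinks, together with a loss that is only polynomially small. No regularity is needed.

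**Theorem 3.4.** *Let $n\ge4800$ be a multiple of three and let $N\ge4$ be even. There is an instance under the lognormal model (6) of NS, with initial futures prices at most $5$ and at most $2n$ basis functions per stage, including the constant, on which every one-pass rule has*

$$\mathcal L\ge\frac{10^{-5}}{n^{5/2}N}\qquad\text{and}\qquad \mathcal L\ge\frac1{24n}\Big(\frac n{4800}\Big)^{N/4-1}\varepsilon .$$

*Conversely, slope clipping satisfies $\mathcal L\le N^2n^{N/2}\varepsilon$ on every instance.*

The worst-case amplification of slope clipping is thus $n^{\Theta(N)}$ as these $n$ and $N$ grow. The construction relies on the network. Purchases from many markets make the errors of different lots orthogonal. Regression moves these errors to disjoint rare events, and the scan then copies all of them into each of the last $n/3$ lots.

## 4 Conclusions

Concavity is a true property of the storage value function, but imposing it can make a stable regression method exponentially unstable. For regular rules, exact regressions, and a common basis, inequality (2) determines exactly when this happens. The least concave majorant satisfies it, takes $O(n)$ time to compute, and retains the policy structure that NS seek.

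Our examples use stage-dependent bases and rare events. We leave open whether a fixed polynomial basis can produce similar behavior, as well as the classification of nonlocal rules.

# Appendix

## A Proofs for §3.1

**Proof of Lemma 3.1.** Index inventory by lots. For $f$ on $\{0,\dots,K\}$, define $(E_\rho f)(k)=\max\{f(k),f(k-1)+G\rho\}$ on $\{0,\dots,K+1\}$, omitting undefined terms. Because $r_i$ is concave, the maximization in (1) amounts to applying $E_\rho$ once for each slope $\rho$ of $r_i$, restricting the result to $\{I,\dots,I+n\}$, and adding a constant.

Subtracting a linear function reduces $E_\rho$ to $E_0$. This operator changes slopes $x_k$ to $x_k^+-x_{k-1}^-$, where $x^\pm=\max\{\pm x,0\}$ and $x_0=x_{K+1}=0$. For nonincreasing $x$ it inserts $0$ in sorted position, which proves (a).

For (b), let $A_k=x_k^+-u_k^+$ and $B_k=u_k^--x_k^-$. The slope differences are $A_k+B_k$ before the update and $A_k+B_{k-1}$ after it. We have $A_kB_k=x_k^+u_k^-+u_k^+x_k^-$. For $2\le k\le K$, the inequality $u_{k-1}\ge u_k$ gives

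$$A_kB_{k-1}\le x_k^+u_{k-1}^-+u_k^+x_{k-1}^-\le x_k^+u_k^-+u_{k-1}^+x_{k-1}^- .$$

Thus $\sum_kA_kB_{k-1}\le\sum_kA_kB_k$, so the update does not increase the distance. It keeps $u$ nonincreasing, and the final restriction only deletes entries. $\square$

**Proof of Proposition 3.2.** Let $E_i=\|c_i-w_i\|$ and $d_i=\|(\tilde v_i-v_i)-\Pi_i(\tilde v_i-v_i)\|$. Lemma 3.1 gives $d_i\le\|\tilde v_i-v_i\|\le E_i$. By orthogonality and the triangle inequality,

$$\|\hat v_i-v_i\|^2\le\varepsilon^2+E_i^2-d_i^2,\qquad\|\hat v_i-\tilde v_i\|\le\varepsilon+d_i.\tag{3}$$

The vector $\delta\,\mathbb E[\tilde v_i\mid F_{i-1}]$ lies in $\mathcal K$. Hence (2), (3), and Jensen's inequality yield

$$E_{i-1}^2\le\varepsilon^2+E_i^2-d_i^2+(\varepsilon+d_i)^2\le(E_i+\sqrt2\,\varepsilon)^2 .$$

Without concavification, the first inequality in (3) gives the same conclusion. Since $E_{N-1}=0$, we obtain $\sum_iE_i\le N^2\varepsilon$.

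Along the inventory path of the policy, telescoping gives

$$\mathcal L=\sum_i\delta^i\,\mathbb E\big[V_i(y_i,F_i)-r_i(y_i-y_{i+1},F_i)-W_i(y_{i+1},F_i)\big].\tag{4}$$

Each bracket is nonnegative. Because the policy is greedy, it is at most $G\sum_k|c_{i,k}-w_{i,k}|$, whose mean is at most $E_i$. $\square$

Both lower bounds use the following consequence of (4).

**Lemma A.1.** *Suppose that $\delta=1$, $y_0=1$, $S_1$ contains the constants, and the stage $0$ marginal revenue from withdrawal is strictly below all entries of $\tilde v_1$. Suppose that, on a stage $1$ event $A$, any part of the inventory can be sold at the marginal revenue $s=(c_{1,k}+w_{1,k})/2$. Then*

$$\mathcal L\ge\tfrac G2\,\mathbb E\big[|c_{1,k}-w_{1,k}|\,1_A\big].$$

**Proof.** We have $\hat w_0=\mathbb E\tilde v_1\in\mathcal K$, so the policy keeps storage full at stage $0$. On $A$, retaining $j$ lots has true value $G\sum_{l\le j}(w_{1,l}-s)$ plus a constant. If $c_{1,k}\ne w_{1,k}$, exactly one of the greedy and optimal decisions retains lot $k$. Since $w_1\in\mathcal K$, the stage $1$ bracket in (4) is at least $G|w_{1,k}-s|$. $\square$

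## B Proof of Theorem 3.3

We first produce exponential growth in a finite-dimensional system and then realize this system by trading instances.

### B.1 An Auxiliary System

Take a Euclidean space with orthonormal directions $f_1,\dots,f_4,\zeta_1,\dots,\zeta_{n-1},\omega$, and let $\mathcal B=\operatorname{span}(f_1,f_2,f_3)$. An *array* $Z$ has rows $e_1,\dots,e_n$ in this space, and hence one column in $\mathbb R^n$ for each direction. We write $z\otimes f$ for the array with rows $z_kf$, $|Z|$ for the Frobenius norm, and $Z^\circ$ for $Z$ with its mean row subtracted from each row.

Fix a strictly decreasing $u\in\mathbb R^n$. A *round* performs three operations:

1. For each $k$, it replaces entries $k,k+1$ of column $\zeta_k$ by their image under $R$.
2. It replaces column $\omega$, say $z$, by $R(u+z)-u$.
3. It projects all rows orthogonally onto a subspace of our choice.

Write $Z\leadsto Z'$ if finite sequences of rounds take $Z$ arbitrarily close to $Z'$. Rounds are continuous, so this relation is transitive.

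Let $R(0,1)=(b_1,b_2)$, $\kappa=b_1-b_2\ge0$, and $\theta=(1-b_2)/(1+\kappa)$. By property 2 of Definition 2.1, on pairs $R$ preserves $\theta x_1+(1-\theta)x_2$ and replaces a negative difference $d=x_1-x_2$ by $\kappa|d|$. Moreover, $\theta=1/2$ exactly when $b_1+b_2=1$.

**Lemma B.1.** *Let $Z$ have rows in $\mathcal B$. Fix $k<n$ and put $M=\theta e_k+(1-\theta)e_{k+1}$ and $D=e_k-e_{k+1}$. Let $Z'$ result from replacing $D$ by any $D'\in\mathcal B$ of the same length, keeping $M$ and the other rows fixed. Then $Z\leadsto Z'$.*

**Proof.** We may assume $|D|=1$. We use only the directions $f_1,\dots,f_4$ and $\zeta=\zeta_k$. Operations 1 and 2 then affect only the $\zeta$ coordinate of $D$.

For a unit vector $g\in\mathcal B$, let $\ell(t)=g\cos t+f_4\sin t$. Suppose $D=\ell(t)$, and take $0\le t<t'<\pi$ with $t'-t<\pi/2$. For small $\beta>0$, repeat the round whose subspace is spanned by

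$$\mathcal B\cap g^\perp,\qquad \ell(t'),\qquad g\cos\beta-\zeta\sin\beta .$$

The vector $M$ and the other rows move by $O(\beta)$ in the first round and never move again. In this subspace, a unit vector orthogonal to $\ell(t')$ and $\mathcal B\cap g^\perp$ is

$$h=(g\sin t'-f_4\cos t')\cos\psi-\zeta\sin\psi,\qquad\tan\psi=\tan\beta/\sin t' .$$

After the first round, $D=\cos(t'-t)\ell(t')+Ah$ with $A=\sin(t'-t)\cos\psi>0$. Each further round multiplies $A$ by $\cos^2\psi-\kappa\sin^2\psi$, which lies in $(0,1)$ for small $\beta$. Taking $\beta$ small and then many rounds shows that we can approach $D=\cos(t'-t)\ell(t')$ with everything else unchanged.

Under fine subdivision of an interval, the product of these cosines tends to one. We can therefore pass from $\ell(t_0)$ to $\ell(t_1)$ whenever $0\le t_0<t_1\le\pi$. Use $g=D$ on $[0,\pi/2]$ and then $g=-D'$ on $[\pi/2,\pi]$. $\square$

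### B.2 Growth When $\theta\ne1/2$

Take $n=2$. For arrays with rows in $\mathcal B$, we also allow the *shifts* $(e_1,e_2)\mapsto(e_2,0)$ and $(e_1,e_2)\mapsto(0,e_1)$. Each counts as a round and is implemented by trading in §B.4.

If $\theta>1/2$, let $\mathcal N=\{(f,0):f\in\mathcal B,\ |f|=1\}$. Such an array has $M=\theta f$ and $D=f$. Lemma B.1 reverses $D$, after which $e_2=M-\theta D=2\theta f$. A projection onto $\mathcal B$ and a shift give $(f',0)$, with $|f'|$ arbitrarily close to $2\theta>1$.

If $\theta<1/2$, let $\mathcal N=\{(0,f):f\in\mathcal B,\ |f|=1\}$. Reversing $D=-f$ gives $e_1=M+(1-\theta)f=2(1-\theta)f$. The other shift then gives growth by a factor arbitrarily close to $2(1-\theta)>1$.

### B.3 Growth When $\theta=1/2$

**Lemma B.2.** *Let $\theta=1/2$ and $n\ge3$. If $Z$ and $Z'$ have rows in $\mathcal B$, the rows of $Z'$ sum to zero, and $|Z'|=|Z^\circ|$, then $Z\leadsto Z'$.*

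**Proof.** Let $a_k\in\mathbb R^n$ have entries $1/\sqrt2$ and $-1/\sqrt2$ in positions $k$ and $k+1$, and zeros elsewhere. Lemma B.1 lets us apply any rotation of $\mathcal B$ to the component $a_k^\top Z$ while fixing the components orthogonal to $a_k$. Let $\Gamma$ be the closed group generated by these orthogonal maps. Then $Z\leadsto\gamma Z$ for all $\gamma\in\Gamma$, and $\Gamma$ fixes the mean row.

We claim that $\Gamma$ is transitive on each sphere of arrays whose rows sum to zero. View two of the three columns as the real and imaginary parts of a vector in the complexification of $L=\mathbf 1^\perp$. The group contains the maps $\exp(\mathrm i\varphi\,a_ka_k^\top)$ on this vector, which fix the third column. Taking commutators shows that its Lie algebra contains

$$a_k\wedge a_{k+1}=a_ka_{k+1}^\top-a_{k+1}a_k^\top .$$

These elements generate $\mathfrak{so}(L)$. Indeed, suppose that $\mathfrak{so}(L_k)$ has been generated, where $L_k=\operatorname{span}(a_1,\dots,a_k)$. Let $b\ne0$ be the component of $a_{k+1}$ orthogonal to $L_k$. We obtain $a_k\wedge b$ by subtraction, all of $L_k\wedge b$ by commutators, and hence $\mathfrak{so}(L_{k+1})$.

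Thus $\Gamma$ contains $SO(L)$ acting on both columns. By conjugation it contains $\exp(\mathrm i\varphi\,bb^\top)$ for every unit $b\in L$. Applying such maps along an orthonormal basis of $L$ makes the complex vector real, which empties one column. Doing so twice leaves only the first column, which $SO(L)$ rotates to any direction. This proves the claim.

Now use $\Gamma$ to place all rows of $Z^\circ$ on a line orthogonal to the mean row. Project onto this line, which removes the mean row, and use $\Gamma$ again to reach $Z'$. $\square$

Choose $x,u$ that violate (2), and perturb $u$ to be strictly decreasing. Let $p$ be the Euclidean projection of $x$ onto $\mathcal K$. It has the same sum as $x$, because $\mathcal K$ is invariant under adding multiples of $\mathbf 1$.

Append to $x$ and $p$ a strictly decreasing string $z$ of $P$ very negative entries. Append to $u$ the string $z+P^{-1}\langle\mathbf 1,x-u\rangle\mathbf 1$. The three extended vectors have equal sums, $p\in\mathcal K$, and $u$ is strictly decreasing. By locality, the extension does not change $|R(x)-u|^2-|x-u|^2$, $|x-p|$, or $\langle\mathbf 1,R(x)-x\rangle$. For large $P$, the extended vectors therefore have length $n\ge3$ and satisfy

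$$\Delta:=|R(x)-u|^2-|x-u|^2-|x-p|^2-\langle\mathbf 1,R(x)-x\rangle^2/n>0 .$$

Use this $u$ in operation 2. For large $B$, consider the array

$$Z^*=(p-u)\otimes(f_3+Bf_1)+(x-p)\otimes Bf_2,$$

whose rows sum to zero. We enlarge it in four steps.

*Step 1.* Project successively onto $\operatorname{span}(f_1,f_2,f_3\cos t+\omega\sin t)$, with $t$ increasing from $0$ to $\pi/2$ in small increments. Column $\omega$ stays on the segment from $0$ to $p-u$, so operation 2 does nothing. Hence

$$Z^*\leadsto Z_1=(p-u)\otimes(\omega+Bf_1)+(x-p)\otimes Bf_2 .$$

*Step 2.* Apply a round with the projection $\Pi$ onto $\operatorname{span}(\omega+Bf_1,\omega+Bf_2)$. The result is $Z_2=Z_1+(x-p)\otimes(\omega-\Pi\omega)$. By orthogonality, $|Z_2|^2\ge|Z^*|^2-|x-p|^2$. Since $\Pi\omega=(2\omega+Bf_1+Bf_2)/(B^2+2)$, column $\omega$ equals $x_B-u$, where $x_B\to x$ as $B\to\infty$.

*Step 3.* Apply a round with the identity projection. Column $\omega$ becomes $R(x_B)-u$, and the other columns still sum to zero. By continuity of $R$, the resulting array satisfies

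$$|Z_3^\circ|^2\ge|Z^*|^2+\Delta-o(1).$$

Fix $B$ so large that $|Z_3^\circ|>|Z^*|$.

*Step 4.* Turn $\omega$ back into $f_3$ as in Step 1. Operation 2 again does nothing, because the segment from $u$ to $R(x_B)$ lies in $\mathcal K$.

Lemma B.2 now gives $Z^*\leadsto\lambda_1Z^*$ for some $\lambda_1>1$. Rescale $x,u,p$ so that $|Z^*|=1$. Let $\mathcal N$ consist of the arrays with rows in $\mathcal B$ such that $|Z^\circ|=1$ and $|Z-Z^\circ|\le1$. By Lemma B.2, every $Z\in\mathcal N$ satisfies $Z\leadsto\lambda_1Z^*$.

### B.4 Realization by Trading Instances

In each case $\mathcal N$ is compact, and there is $\lambda_0>1$ with the following property. Each point of $\mathcal N$ has a neighborhood in $\mathcal N$ that a single sequence of rounds maps into $\{\alpha Z:\alpha\ge\lambda_0,\ Z\in\mathcal N\}$. In §B.3, end the sequence with a projection onto $\mathcal B$ to obtain this property. By compactness, finitely many sequences suffice. Let $L_0$ bound their lengths.

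A sequence designed for $Z$ works for $\alpha Z$ if $u$ is replaced by $\alpha u$. We can thus concatenate $T=\lfloor(N-3)/L_0\rfloor$ sequences, giving each its own copy of $\omega$ and its own positive multiple of $u$. Pad with projections onto $\mathcal B$. Starting from an array $z\otimes f_1\in\mathcal N$ with $|z|=1$, we obtain $N-3$ rounds whose output has rows in $\mathcal B$ and norm at least $\lambda_0^T$. We now fix these rounds.

*Scenarios.* Divide the probability space into $n+T$ *sites* of equal probability $\pi_0$. One site carries $f_1,\dots,f_4$, realized as four independent signs divided by $\sqrt{\pi_0}$ on 16 equally likely scenarios, and as zero elsewhere. Each remaining direction has its own site with two scenarios, one of which is *rare* and has probability $q$. Realize this direction as the normalization of $1_{\rm rare}-(q/\pi_0)1_{\rm site}$. Its value is

$$\Lambda=\sqrt{(1-q/\pi_0)/q}$$

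on the rare scenario and $O(\sqrt q)$ on the other. All these functions are orthonormal and orthogonal to the site indicators. The futures prices of a market with zero capacity reveal the scenario from stage $1$ onward.

Define a strictly decreasing vector $w$ on each site as follows.

- On the site of the $f_l$, all gaps between consecutive entries equal $\Lambda$.
- On the site of $\zeta_k$, gap $k$ equals $1$ and all other gaps equal $\Lambda^2$.
- On the site of a copy of $\omega$, the vector $w$ is $\Lambda$ times the corresponding multiple of $u$.

*Network and prices.* There are $n$ markets in which the merchant can only sell and one in which the merchant can only buy. Each has capacity one lot, and the storage flow limits do not bind. Let $\delta=1$ and $y_0=1$. Futures prices are conditional expectations of spot prices.

Unless stated otherwise, selling prices are zero and the buying price exceeds every slope that occurs. We add to $w$ a constant large enough to make all the slopes constructed below positive. This translation commutes with $R$ and with the regressions. Transport is never profitable, and at the default prices $\mathcal T_ic_i=c_i$ by Lemma 3.1(a).

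At stage $N-1$, a new fair sign $\chi$ is observed and the vector of selling prices is $w+2\chi f_1z$. For small $q$ this vector is decreasing, so it equals $v_{N-1}$. The basis consists of the site indicators and $(1+\chi)f_1$. The approximation error is $\sqrt{2G}$, and

$$w_{N-2}=w,\qquad\hat w_{N-2}=w+zf_1 .$$

Stages $N-2,\dots,2$ carry out the rounds. The basis consists of the site indicators and functions spanning the chosen subspace, which is $\mathcal B$ for a shift. True slopes are constant on sites, so their approximation error is zero.

For a shift, let $g$ be the gap between the two true slopes on a site. Set either the buying price $g$ below the smaller slope, or one selling price $g$ above the larger slope. If the errors are smaller than $g/2$, Lemma 3.1(a) shows that they shift as required, and the true gap remains $g$.

*Convergence.* Decompose $\hat w_i-w_i$ into its means on the sites and its coefficients along the directions. We claim that, as $q\to0$, the means tend to zero and the coefficients tend to the array of the auxiliary system. We argue by induction over the rounds.

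Outside the rare scenarios, errors are bounded on the site of the $f_l$ and are $o(1)$ elsewhere. They are therefore smaller than half the gaps, and $R$ does nothing. Before a shift this holds in every scenario, because the coefficients outside $\mathcal B$ are exactly zero.

On the rare scenario of $\zeta_k$, errors are $O(\Lambda)$ and all gaps but the $k$th are $\Lambda^2$. If entries $k,k+1$ are out of order, normalize them to $(0,1)$ and apply locality. Thus $R$ acts on this pair alone. By properties 1 and 2 of Definition 2.1, the change made by $R$ on any rare scenario is $\Lambda(y+o(1))$, where $y$ is the change made by operation 1 or 2 in the corresponding column.

This change adds $q\Lambda^2(y+o(1))\to y$ to the coefficient and $O(q\Lambda)\to0$ to the site mean. Regression preserves the site means and performs operation 3. The claim follows.

*Loss.* For small $q$, we have $c_1=\hat w_1$, and the coefficient array of $c_1-w_1$ has rows in $\mathcal B$ and norm at least $\lambda_0^T/2$. Hence some scenario of probability $\pi_0/16$ and some lot $k$ satisfy

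$$|c_{1,k}-w_{1,k}|\ge\lambda_0^T/(2\sqrt n).$$

In this scenario set all stage $1$ selling prices to $(c_{1,k}+w_{1,k})/2$. Let $S_1$ contain all scenario indicators. Lemma A.1 gives

$$\mathcal L\ge\frac{\lambda_0^T}{64\,n^{3/2}(n+T)},\qquad\varepsilon=\sqrt{2/n}.$$

Any $\lambda\in(1,\lambda_0^{1/L_0})$ works for large $N$. $\square$

## C Proof of Theorem 3.4

Notation introduced in Appendix B is not used here. Put $n=3m$, $N=2T+4$, $\delta=1$, $y_0=1$, and

$$\gamma=\frac1{nN},\qquad\sigma=\frac{\gamma}{256\sqrt m},\qquad\lambda=\frac{\sqrt m}{40}\ge1,\qquad a_t=\frac{\sigma}{100}\lambda^{t-T}\quad(0\le t\le T).$$

*Network.* There are $2m$ supply markets, each with receipt capacity $G$, and one demand market with delivery capacity $2$. Energy can move from supply to storage, from storage to demand, and from supply to demand, without fees or losses. The storage flow limits equal one.

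Let $\rho_1,\dots,\rho_{2m}$ be the supply prices and $s$ the demand price. Injection competes with transport, so the slopes of $r_i$ are the numbers $\max\{\rho_l,s\}$ and $n$ copies of $s$. For $c\in\mathcal K$, Lemma 3.1(a) gives

$$(\mathcal T_ic)_k=\max\big\{s,\ \text{the }(2m+k)\text{th largest of }c_1,\dots,c_n,\rho_1,\dots,\rho_{2m}\big\}.\tag{5}$$

The default prices are $s=1$ and $\rho_l=5$. Random spot prices below are lognormal, with factor loadings that vanish except in the period just before delivery. They are independent across stages, so each $w_i$ is deterministic.

An independent market with zero capacity supplies signals. Its last futures contract moves only in the first period, and its position relative to its median defines a fair sign $\chi$. For each $i\in\{3,5,\dots,N-3\}$, its contract maturing at stage $i$ moves only between stages $i-2$ and $i-1$. From the quantile of this price we define independent variables $J$, uniform on $\{1,\dots,m\}$, and $U$, uniform on $(0,1)$. They are known at stages $i-1$ and $i$. All these prices follow model (6) of NS.

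*Invariant.* We say that $\hat w_i$ has property $(P_t)$ if $\hat w_i=\mu+\alpha\chi$, where the deterministic vectors $\mu$ and $\alpha$ satisfy:

- $\mu\pm\alpha\in\mathcal K$, and $|\mu_k-3|\le(t+1)/N$ for all $k$;
- $\mu_k-\mu_{k+1}\ge\gamma/2$ for $2m\le k<n$;
- $|\alpha_k|\le3a_t$ for all $k$, and $\alpha_k\ge a_t$ for $k>2m$.

Note that $(t+1)/N<1/2$ for $t\le T$.

*Initial error.* At stage $N-1$, take $s=3$ and the basis $\{1\}$. Then $\hat w_{N-2}=w_{N-2}=3\cdot\mathbf 1$.

At stage $N-2$, take $\rho_{m+j}=(3-j\gamma)e^{2a_0\eta}$ for $j=1,\dots,m$, with $\eta$ standard normal, and use the basis $\{1,\eta+\chi\}$. By (5), the first $2m$ slopes equal $3$. Slope $2m+j$ is $\rho_{m+j}$ truncated to $[1,3]$, a function of $\eta$ with Lipschitz constant at most $6a_0$. The approximation error is therefore at most $6a_0$, and $|\mu_{2m+j}-(3-j\gamma)|\le6a_0$. Gaussian integration by parts gives

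$$\alpha_{2m+j}=a_0\,\mathbb E\big[\rho_{m+j}1\{1<\rho_{m+j}<3\}\big]\in[a_0,3a_0],$$

because $2<\rho_{m+j}<3$ when $|\eta|\le2$. As $a_0\le\gamma/25600$, the vector $\hat w_{N-3}$ has property $(P_0)$.

Every remaining basis will span the true slopes of its stage, so $\varepsilon\le6a_0$. We next show that $(P_t)$ at stage $i=N-3-2t$, with $t<T$, implies $(P_{t+1})$ at stage $i-2$.

*Stage $i$: making the errors orthogonal.* The rule leaves $\hat w_i\in\mathcal K$ unchanged. With independent standard normal variables $\eta_j$, set

$$\rho_j=\mu_{2m+j}e^{\sigma\eta_j},\qquad\rho_{m+j}=\mu_n-j\gamma\qquad(j=1,\dots,m).$$

Let $A=\{\max_j|\eta_j|\le4\sqrt m\}$ and $\xi_j=\operatorname{sign}(\eta_j)1\{|\eta_j|\ge1/2\}1_A$. Chebyshev's inequality gives $\mathbb P(A)\ge15/16$. Hence $p:=\mathbb E\xi_j^2\ge1/2$.

On $A$, both $\rho_j$ and $\hat w_{i,2m+j}$ lie within $\gamma/8$ of $\mu_{2m+j}$. Formula (5) therefore gives, on $A$,

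$$\tilde v_{i,2j-1}=\max\{\hat w_{i,2m+j},\rho_j\},\qquad\tilde v_{i,2j}=\min\{\hat w_{i,2m+j},\rho_j\},\qquad\tilde v_{i,2m+j}=\mu_n-j\gamma.\tag{6}$$

If $\xi_j\ne0$, then $|\rho_j-\mu_{2m+j}|\ge\sigma/2$. In this case $\rho_j-\hat w_{i,2m+j}$ has sign $\xi_j$ and absolute value at least $\sigma/4$.

Let $\nu=\mathbb E\tilde v_i$. Since $\tilde v_i\in\mathcal K$ always, (6) implies that all gaps $\nu_k-\nu_{k+1}$ are at least $\sigma/8$, and that those with $k\ge2m$ are at least $0.8\gamma$. By (5),

$$\nu_1\le\mu_1,\qquad\nu_n\ge\mu_n-m\gamma-\sum_{j\le m}\mathbb E(\mu_{2m+j}-\rho_j)^+\ge\mu_n-2m\gamma .$$

In particular, all entries of $\nu$ lie in $(2.5,3.5)$.

Choose $Q\le1/2$ with $Q(1-Q)=4a_{t+1}^2$, so that $Q\le\sigma^2/1000$. Put

$$\zeta=\frac{1\{U\le Q\}-Q}{2a_{t+1}},\qquad\phi_j=\frac{\chi\xi_j}{\sqrt p}+\sqrt m\,1\{J=j\}\zeta .$$

The basis consists of $1$, the $n$ entries of $v_i$, and $\phi_1,\dots,\phi_m$. The $\phi_j$ are mutually orthogonal and have squared norm $2$. They are also orthogonal to every function of $(\eta_1,\dots,\eta_m)$, including the other basis functions.

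By (6) and symmetry in $\eta_j$, the regression coefficient of $\phi_j$ is $-\alpha_{2m+j}\sqrt p/4$ for lot $2j-1$, the opposite for lot $2j$, and zero for all other lots. The remaining part of the fit has conditional mean $\nu$. Therefore $\hat w_{i-1}$ equals $\nu$ except in two entries:

$$\hat w_{i-1,2J-1}=\nu_{2J-1}-D_J(1\{U\le Q\}-Q),\qquad\hat w_{i-1,2J}=\nu_{2J}+D_J(1\{U\le Q\}-Q),$$

where $D_j=5\sqrt p\,\alpha_{2m+j}/a_t\in[3.5,15]$.

*Stage $i-1$: the scan.* Use the default prices. If $U>Q$, the two perturbations are at most $15Q<\sigma/8$. Then $\hat w_{i-1}\in\mathcal K$ and $\tilde v_{i-1}=\hat w_{i-1}$.

If $U\le Q$, the first $2J-1$ entries of $\hat w_{i-1}$ are decreasing and the last of them is below $1$. A one-pass rule retains these entries, so all its later outputs are below $1$. Whatever the rule, (5) gives $\tilde v_{i-1,k}=\nu_k$ for $k<2J-1$ and $\tilde v_{i-1,k}=1$ for $k\ge2J-1$.

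Use the basis $\{1,\zeta-\chi\}$, which spans the deterministic entries of $v_{i-1}$. Regression and conditional expectation give $\hat w_{i-2}=\mu'+\alpha'\chi$, where

$$\mu'=\mathbb E\tilde v_{i-1},\qquad\alpha'=a_{t+1}\big(\mathbb E[\tilde v_{i-1}\mid U>Q]-\mathbb E[\tilde v_{i-1}\mid U\le Q]\big).$$

All entries of $\tilde v_{i-1}$ lie in $[1,4]$, so $|\alpha_k'|\le3a_{t+1}$. For $k>2m$, we have $\alpha_k'=a_{t+1}(\nu_k-1)\ge a_{t+1}$. Finally, $|\mu_k'-\nu_k|\le18Q\le\sigma/100$, so the entries of $\mu'\pm\alpha'$ are within $\sigma/25$ of those of $\nu$. Together with the bounds on $\nu$ and the identity $3m\gamma=1/N$, these estimates prove $(P_{t+1})$.

*Loss.* At stage $1$, property $(P_T)$ holds and $w_1$ is deterministic. For at least one value of $\chi$, we thus have $|c_{1,n}-w_{1,n}|\ge a_T$. Set the stage $1$ demand price to the corresponding midpoint, a deterministic number in $[1,4]$, and use the basis $\{1\}$. Set the stage $0$ demand price to $1/2$.

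Lemma A.1 gives $\mathcal L\ge a_T/(4n)$. Both lower bounds follow from

$$a_T=\frac1{25600\,nN\sqrt m},\qquad\varepsilon\le6a_T\lambda^{-T},\qquad\lambda^T=\Big(\frac n{4800}\Big)^{N/4-1}.$$

*Upper bound for slope clipping.* For $u\in\mathcal K$, every entry of $R(x)-u$ has absolute value at most $\max_j|x_j-u_j|$. Hence $|R(x)-u|\le\sqrt n\,|x-u|$. With $E_i$ as in Appendix A, (3) gives $E_{i-1}\le\sqrt n(E_i+\varepsilon)$. It follows from (4) that $\mathcal L\le\sum_iE_i\le N^2n^{N/2}\varepsilon$. $\square$
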